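\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eu}{\mathrm e}
\newcommand{\ann}{\mathcal A}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\epsilon}{\varepsilon}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Tropical roots and a second condition number]{Tropical roots, a second condition number, and eigenvalue localization beyond Pellet's theorem}
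\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A80, 15A18, 30C15, 47A56}

\begin{abstract}
Let $\alpha<\beta$ be the tropical roots adjacent to a vertex $k$ of the Newton polygon of a regular $n\times n$ matrix Laurent series, and let the $k$th coefficient be nonsingular, with condition number $\kappa$. For meromorphic series it is known that, if $\delta=\alpha/\beta\le(1+2\kappa)^{-2}$, then the $nk$th eigenvalue has modulus at most $(1+2\kappa)\alpha$ and the next one has modulus at least $\beta/(1+2\kappa)$. We show that, for every integer $p\ge2$, these bounds hold with the factor $1+p\kappa$ whenever
\[
\delta^{p-1}(1+p\kappa)^p(4+4\nu)^{p-2}\le1 .
\]
In the spectral norm, $\nu$ is the ratio between the largest and the second smallest singular value of the coefficient. For bounded $\nu$, the admissible size of $\delta$ thus grows from order $\kappa^{-2}$ to order $\kappa^{-p/(p-1)}$. We then prove sharpness results, for the spectral norm and unrestricted size and degree. For fixed $p\ge3$ and $\kappa/\nu\to\infty$, the optimal replacement for $4+4\nu$ is asymptotic to $1+\nu$. We also find, for all $\kappa$ and $\nu$, the exact value of $\delta$ beyond which the eigenvalue count between $\alpha$ and $\beta$ can be arbitrarily far from $nk$.
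\end{abstract}

\maketitle

\section{Introduction}

The use of the Newton polygon to estimate zeros of complex polynomials and Laurent series is much older than tropical algebra, and a thorough account was given by Ostrowski in 1940~\cite{os}. The estimates are now called tropical roots. They are cheap to compute, and they serve as starting points for rootfinders~\cite{bi} and as scaling parameters for polynomial eigenvalue problems~\cite{gs}.

For matrix coefficients, the usual justification goes through the theorems of Rouch\'e and Pellet. In 2013, Bini, Noferini and Sharify~\cite{bns} and Melman~\cite{me} proved matrix versions of Pellet's theorem, which Itoh, Matsushima and Yamada recently carried over to analytic functions~\cite{imy}. In 2015, Noferini, Sharify and Tisseur obtained inclusion annuli expressed through tropical roots and condition numbers~\cite{nst}. Negri Porzio, Noferini and Robol extended that result to meromorphic Laurent series $\sum_iB_i\lambda^i$~\cite[Theorem~3.11]{nnr}. Let $\alpha<\beta$ be the tropical roots adjacent to a vertex $k$, let $\delta=\alpha/\beta$, and let $\kappa$ be the condition number of $B_k\in\C^{n\times n}$. If $\Lambda_i$ is the modulus of the $i$th eigenvalue, with poles counted negatively, their theorem gives
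\begin{equation}\label{eq:old}
\delta\le(1+2\kappa)^{-2}\quad\Longrightarrow\quad
\Lambda_{nk}\le(1+2\kappa)\alpha,\qquad \Lambda_{nk+1}\ge\frac{\beta}{1+2\kappa}.
\end{equation}
All these results need a circle on which one term dominates the series. When there is none, one can try root squaring~\cite{imy,me}, which requires products of the coefficients or the determinant. The log-majorization bounds of Akian, Gaubert and Sharify~\cite{ags} are of a different kind, since they concern products of eigenvalues.

Our aim is to weaken the hypothesis of~\eqref{eq:old}. We use one more number $\nu\in[1,\kappa]$, which in the spectral norm is $\sigma_1(B_k)/\sigma_{n-1}(B_k)$. Theorem~\ref{thm:main} shows that, for a regular series and an integer $p\ge2$, the bounds in~\eqref{eq:old} hold with the factor $1+p\kappa$ if $\delta^{p-1}(1+p\kappa)^p(4+4\nu)^{p-2}\le1$. The choice $p=2$ is~\eqref{eq:old}. The other choices give new information when $\nu$ is much smaller than $\kappa$, that is, when the smallest singular value of $B_k$ is isolated. For bounded $\nu$, the factor $1+3\kappa$ only requires $\delta$ of order $\kappa^{-3/2}$, and $p\approx\log\kappa$ allows $\delta$ of order $(\kappa\log\kappa)^{-1}$. If $\delta\le L^{-2}$ with $L=4\sqrt{(1+\kappa)(1+\nu)}$, the same theorem gives the factor $L$ at the price of one eigenvalue on each side. The series may have an essential singularity at the origin.

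Theorem~\ref{thm:sharp} determines how far one can go in the spectral norm, uniformly in the size and the degree. As $\kappa/\nu\to\infty$, it gives the asymptotically exact threshold for each fixed $p\ge3$, and it shows that the guarantee $\Lambda_{nk}<\beta$ ends at $\delta\sim(2\kappa(1+\nu)\log(\kappa/\nu))^{-1}$. For all $\kappa$ and $\nu$, the number of eigenvalues minus poles of modulus less than $\sqrt{\alpha\beta}$ stays within a bounded distance of $nk$ if $\delta<\delta_0$, and does not if $\delta>\delta_0$, where
\begin{equation}\label{eq:delta0}
\delta_0=\delta_0(\kappa,\nu):=\left(1+\frac{4\nu(1+\kappa)^2}{1+2\kappa-\nu}\right)^{-1}.
\end{equation}
Since $\delta_0(\kappa,\kappa)=(1+2\kappa)^{-2}$, the hypothesis of~\eqref{eq:old} cannot be relaxed in terms of $\kappa$ alone.

Section~\ref{sec:scalar} contains the tool that replaces Rouch\'e's theorem, a version of Pellet's theorem in which some coefficients may be arbitrarily large. In Section~\ref{sec:matrix} we reduce the matrix problem to a scalar one, prove the localization theorem, and construct the extremal examples. Section~\ref{sec:applications} illustrates the size of the improvement.

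\section{Counting the zeros of scalar Laurent series}\label{sec:scalar}

\subsection{Winding numbers}

We write $\Gamma_r$ for the circle $\abs\lambda=r$ and $\ann(R_1,R_2)$ for the open annulus $R_1<\abs\lambda<R_2$. Zeros and eigenvalues are always counted with multiplicity.

\begin{definition}
Let $g\not\equiv0$ be holomorphic on $\ann(R_1,R_2)$ and let $R_1<r<R_2$. We denote by $N_g(r)$ the winding number of $g$ along $\Gamma_{r'}$, for any $r'<r$ sufficiently close to $r$.
\end{definition}

By the argument principle, $N_g(r_2)-N_g(r_1)$ is the number of zeros with $r_1\le\abs\lambda<r_2$, so $N_g$ is nondecreasing. If $g$ is meromorphic on the disk $\abs\lambda<R_2$, then $N_g(r)$ is the number of zeros minus poles in $\abs\lambda<r$. The function $N$ is additive over products. If $g$ has no zero on $\Gamma_r$, then $N_g(r)$ is unchanged by perturbations that are small on $\Gamma_r$, and hence by homotopies without zeros on $\Gamma_r$.

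The next lemma moves a zero onto a given circle while keeping the winding number negative.

\begin{lemma}\label{lem:step}
Suppose that $N_g(r)<0$ and let $\omega\in\C\setminus\{0\}$. Then there is $t\ge0$ such that $g+t\omega$ has a zero on $\Gamma_r$ and $N_{g+t\omega}(r)<0$.
\end{lemma}

\begin{proof}
The function $g$ is not constant, so no $g+t\omega$ vanishes identically. For large $t$ we have $N_{g+t\omega}(r)=0$. By homotopy invariance, the closed set of those $t\ge0$ for which $g+t\omega$ has a zero on $\Gamma_r$ is therefore nonempty. Let $t$ be its minimum. If $t=0$ we are done. Otherwise choose $r'<r$ such that $g+t\omega$ has no zero in $r'\le\abs\lambda<r$. For $t'<t$ close enough to $t$,
\[
N_{g+t\omega}(r)=N_{g+t\omega}(r')=N_{g+t'\omega}(r')\le N_{g+t'\omega}(r)=N_g(r)<0.\qedhere
\]
\end{proof}

\subsection{From a dominant term to a window of free coefficients}

Let $g(\lambda)=\sum_{j\in\Z}g_j\lambda^j$. Pellet's theorem says that $N_g(r)=0$ if $\abs{g_0}>\sum_{j\ne0}\abs{g_j}r^j$. We now allow a block of coefficients next to $g_0$ to be arbitrary. Eliminating coefficients by interpolation at the zeros is an old device. It is found, with binomial weights, in bounds of Montel--Van Vleck type (see~\cite{vv} and~\cite[Chapter~VIII]{ma}), and divided differences play a similar role in criteria for multivalence~\cite{ta}. Lemma~\ref{lem:step} lets us apply this device to two-sided series, with all the nodes on one circle.

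\begin{theorem}\label{thm:window}
Let $a\le0\le b$ be integers, and set
\[
\pi_j=\prod_{a\le i\le b,\ i\ne0}\abs*{1-\frac ji},\qquad j\in\Z .
\]
If $g$ is holomorphic on an annulus containing $\Gamma_r$ and $\abs{g_0}>\sum_{j\ne0}\pi_j\abs{g_j}r^j$, then $a\le N_g(r)\le b$.
\end{theorem}

\begin{proof}
The weights grow polynomially, so the hypothesis persists under small changes of $r$. We may thus assume that $g$ has no zero on $\Gamma_r$ and, after rescaling, that $r=1$. Replacing $g(\lambda)$ by $g(1/\lambda)$ and $[a,b]$ by $[-b,-a]$ exchanges the two claims. It therefore suffices to derive a contradiction from $N_g(1)<a$.

Let $D=b-a+1$, $\varphi_0=\lambda^{-a}g$ and $Q_0=1$, so that $N_{\varphi_0}(1)<0$. For $l=1,\dots,D$ we proceed as follows. Choose $\omega_l\ne0$ so that the constant coefficients of $\lambda^aQ_{l-1}\varphi_{l-1}$ and $\omega_l\lambda^aQ_{l-1}$ have the same argument; the choice is free if one of them is zero. Lemma~\ref{lem:step} gives $t_l\ge0$ and a zero $\zeta_l\in\Gamma_1$ of $\varphi_{l-1}+t_l\omega_l$. Put
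\[
\varphi_l=\frac{\varphi_{l-1}+t_l\omega_l}{\lambda-\zeta_l},\qquad Q_l=(\lambda-\zeta_l)Q_{l-1}.
\]
Then $\varphi_l$ is holomorphic on the annulus, and $N_{\varphi_l}(1)<0$ because $N_{\lambda-\zeta_l}(1)=0$. Moreover,
\[
\lambda^aQ_l\varphi_l=\lambda^aQ_{l-1}\varphi_{l-1}+t_l\omega_l\lambda^aQ_{l-1},
\]
and the last term only contains exponents in $[a,b]$. Hence $\tilde g=\lambda^aQ_D\varphi_D$ vanishes at $\zeta_1,\dots,\zeta_D$, with multiplicities, and satisfies $\abs{\tilde g_0}\ge\abs{g_0}$ and $\tilde g_j=g_j$ for $j\notin[a,b]$.

For a holomorphic function $\varphi$, let $\ell(\varphi)$ be the constant coefficient of its Hermite interpolant at $\zeta_1,\dots,\zeta_D$ from the span of $\lambda^a,\dots,\lambda^b$. This functional is a finite combination of values of derivatives, so it may be applied term by term:
\begin{equation}\label{eq:interp}
0=\ell(\tilde g)=\tilde g_0+\sum_{j\notin[a,b]}g_j\,\ell(\lambda^j).
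\end{equation}
Fix $j\notin[a,b]$. For distinct nodes, Cramer's rule writes $\ell(\lambda^j)$ as a generalized Vandermonde determinant divided by one with consecutive exponents. Up to sign, this is a Schur polynomial times an integer power of $\zeta_1\cdots\zeta_D$, and by continuity the same formula holds for repeated nodes. Schur polynomials have nonnegative coefficients~\cite[Sections~I.3 and~I.5]{mac}. Therefore $\abs{\ell(\lambda^j)}$ is at most its value for $\zeta_1=\dots=\zeta_D=1$.

For these nodes, applying powers of $\lambda\,d/d\lambda$ shows that the interpolant $\sum_ic_i\lambda^i$ of $\lambda^j$ is determined by $\sum_ic_ii^m=j^m$ for $0\le m<D$. Lagrange's formula gives $\abs{c_0}=\pi_j$. Now~\eqref{eq:interp} yields $\abs{g_0}\le\sum_{j\ne0}\pi_j\abs{g_j}$, a contradiction.
\end{proof}

We need two windows. For $[0,d-1]$ and $j\ge1$ we have $\pi_{-j}=\binom{j+d-1}{d-1}$ and $\pi_j=\binom{j-1}{d-1}$, so that, for $0\le x,y<1$,
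\begin{equation}\label{eq:w1}
\sum_{j\ge1}\pi_{-j}x^j=(1-x)^{-d}-1,\qquad \sum_{j\ge1}\pi_jy^j=\Bigl(\frac y{1-y}\Bigr)^d .
\end{equation}
For $[-1,1]$ we have $\pi_{\pm j}=j^2-1$, and
\begin{equation}\label{eq:w2}
\sum_{j\ge1}(j^2-1)x^j=\frac{x^2(3-x)}{(1-x)^3}\le\frac{3x^2}{(1-x)^3}.
\end{equation}

For very long windows it is more efficient to divide by Blaschke factors. The following variant is only used for the sharp constant in Theorem~\ref{thm:sharp}(2).

\begin{lemma}\label{lem:blaschke}
Let $0<\rho,x<1$, let $g$ be holomorphic on an annulus containing $\Gamma_r$ and $\Gamma_{r/\rho}$, and suppose that $\abs{g_{-j}}\le(xr)^j$ for $j\ge1$. If $N_g(r)<0$, then for every integer $d\ge1$
\[
\abs{g_0}\le\frac1{1-x}\Bigl(\frac{1-\rho^2x}{1-x}\Bigr)^d-1+\frac{\rho^{d+1}}{1-\rho}\max_{\Gamma_{r/\rho}}\abs g .
\]
\end{lemma}

\begin{proof}
We may assume $r=1$ and $g_0\ge0$. Let $\varphi_0=g$. For $l=1,\dots,d+1$, Lemma~\ref{lem:step} with $\omega=1$ gives $t_l\ge0$ and a zero $\zeta_l\in\Gamma_1$ of $\varphi_{l-1}+t_l$. We put $\varphi_l=(\varphi_{l-1}+t_l)\psi_l$, where
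\[
\psi_l=\frac{1-\rho^2\lambda/\zeta_l}{1-\lambda/\zeta_l}\quad(l\le d),\qquad \psi_{d+1}=\frac1{1-\lambda/\zeta_{d+1}} .
\]
As before, $\varphi_l$ is holomorphic on the annulus and $N_{\varphi_l}(1)<0$. We compute in two ways the constant coefficient of
\[
\varphi_{d+1}=g\,\psi_1\cdots\psi_{d+1}+\sum_{l=1}^{d+1}t_l\,\psi_l\cdots\psi_{d+1}.
\]
Each $\psi_l\cdots\psi_{d+1}$ is holomorphic for $\abs\lambda>1$ and vanishes at infinity, so it has mean zero on $\Gamma_{1/\rho}$. On that circle $\abs{\psi_l}=\rho$ for $l\le d$, and $\abs{\psi_{d+1}}\le\rho/(1-\rho)$. The constant coefficient is thus bounded in modulus by the last term of the statement.

On a circle slightly smaller than $\Gamma_1$, the mean is $g_0+\sum_lt_l+\sum_{j\ge1}g_{-j}c_j$, where the $c_j$ are the Taylor coefficients of $\psi_1\cdots\psi_{d+1}$. Since $\psi_l=1+(1-\rho^2)\sum_{j\ge1}(\lambda/\zeta_l)^j$ for $l\le d$, each $\abs{c_j}$ is largest when all $\zeta_l=1$. Hence $\sum_{j\ge1}\abs{g_{-j}c_j}\le(1-\rho^2x)^d(1-x)^{-d-1}-1$, and the claim follows from $t_l\ge0$.
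\end{proof}

\section{Tropical roots and eigenvalues of matrix Laurent series}\label{sec:matrix}

Let $F(\lambda)=\sum_{i\in\Z}B_i\lambda^i$, with $B_i\in\C^{n\times n}$, have annulus of convergence $\ann(R_1,R_2)$. We assume that $F$ is regular, meaning that $\det F\not\equiv0$, and we set
\[
N_F=N_{\det F},\qquad \Lambda_i=\inf\{r\in(R_1,R_2):N_F(r)\ge i\},\qquad i\in\Z,
\]
with $\inf\emptyset=R_2$. The numbers $\Lambda_i$ that lie in $(R_1,R_2)$ list the moduli of the eigenvalues in the annulus in nondecreasing order. For a matrix polynomial, $\Lambda_i$ is the modulus of the $i$th smallest eigenvalue.

\subsection{Tropical roots and a second condition number}

Fix a subordinate matrix norm. Throughout, $k$ is an index such that $B_k$ is nonsingular and the numbers
\[
\alpha=\sup_{j\ge1}\Bigl(\frac{\norm{B_{k-j}}}{\norm{B_k}}\Bigr)^{1/j},\qquad
\beta=\inf_{j\ge1}\Bigl(\frac{\norm{B_k}}{\norm{B_{k+j}}}\Bigr)^{1/j}
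\]
satisfy $0<\alpha<\beta<\infty$. Then $k$ is a vertex of the Newton polygon of $\sup_i\norm{B_i}x^i$, and $\alpha,\beta$ are the adjacent tropical roots. In~\cite{nnr} these are denoted by $k_j$, $\alpha_j$ and $\alpha_{j+1}$. We put $\delta=\alpha/\beta$. Our localization proofs only use the inequalities
\begin{equation}\label{eq:coef}
\norm{B_{k-j}}\le\norm{B_k}\alpha^j,\qquad\norm{B_{k+j}}\le\norm{B_k}\beta^{-j},\qquad j\ge1,
\end{equation}
which also give $R_1\le\alpha$ and $\beta\le R_2$.

\begin{definition}
A number $L$ is a \emph{localization factor} at $k$ if $\Lambda_{nk}\le L\alpha$ and $\Lambda_{nk+1}\ge\beta/L$.
\end{definition}

\begin{definition}\label{def:adm}
A pair $(\kappa,\nu)$ with $1\le\nu\le\kappa$ is \emph{admissible} for $B_k$ if there are a matrix $Y$ and vectors $u,v$ such that
\[
X:=\norm{B_k}B_k^{-1}=Y+uv^T,\qquad\norm Y\le\nu,\qquad\norm{uv^T}\le\kappa-\nu .
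\]
\end{definition}

In the spectral norm, if $n\ge2$ and $\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $B_k$, then the singular value decomposition shows that
\begin{equation}\label{eq:spectral}
\kappa=\sigma_1/\sigma_n,\qquad\nu=\sigma_1/\sigma_{n-1}
\end{equation}
is admissible. In any subordinate norm, with $\kappa_0=\norm{B_k}\norm{B_k^{-1}}$, the pair $(\kappa_0,\kappa_0)$ is admissible. So is $(\kappa_0+2\nu,\nu)$, whenever $X$ is within distance $\nu\ge1$ of a matrix of rank at most one.

We write
\[
F(\lambda)=\lambda^kB_k\bigl(I+XE(\lambda)\bigr),\qquad E(\lambda)=\norm{B_k}^{-1}\sum_{j\ne0}B_{k+j}\lambda^j .
\]
By~\eqref{eq:coef}, the norms of the coefficients of $E$ are bounded by the coefficients of
\[
\tau(\lambda)=\sum_{j\ge1}\Bigl[\Bigl(\frac\alpha\lambda\Bigr)^j+\Bigl(\frac\lambda\beta\Bigr)^j\Bigr]=\frac\alpha{\lambda-\alpha}+\frac\lambda{\beta-\lambda}.
\]
If $\nu<\kappa$ and $\delta<(1+2\nu)^{-2}$, we define
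\begin{equation}\label{eq:par}
\theta=\sqrt{1-\frac{4\nu(1+\nu)\delta}{1-\delta}},\qquad
f=1+\frac{2\nu}{1+\theta},\qquad
\gamma=\theta\,\frac{1+\kappa}{\kappa-\nu}-1 .
\end{equation}
Then $0<\theta<1$ and $1+\nu<f<1+2\nu$. The number $f$ coincides with the $f(\delta,\nu)$ of~\cite[Lemma~2.6]{nst}. Since $(1+\kappa)^2-(\kappa-\nu)^2=(1+\nu)(1+2\kappa-\nu)$, we have $\delta_0<(1+2\nu)^{-2}$, and $\gamma$ has the sign of $\delta_0-\delta$. We abbreviate $h=1+\nu$. From $\nu\le h(1-\delta)$ we obtain
\begin{equation}\label{eq:easy}
\theta^2\ge1-4h^2\delta,\qquad h<f\le\frac{2h}{1+\theta}\le\frac h{\sqrt\theta}.
\end{equation}

\begin{lemma}\label{lem:majorant}
Let $\nu<\kappa$ and $\delta<(1+2\nu)^{-2}$. Then $\nu\tau(r)<1$ for $f\alpha<r<\beta/f$, and on $\ann(f\alpha,\beta/f)$
\begin{equation}\label{eq:majorant}
\frac{\theta h\,\tau(\lambda)}{1-\nu\tau(\lambda)}=1-\theta+\sum_{j\ge1}\Bigl[\Bigl(\frac{f\alpha}\lambda\Bigr)^j+\Bigl(\frac{f\lambda}\beta\Bigr)^j\Bigr].
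\end{equation}
\end{lemma}

\begin{proof}
Let $f'=1+2\nu/(1-\theta)$. The definition of $\theta$ gives
\[
ff'=1+\frac{4\nu h}{1-\theta^2}=\frac1\delta,\qquad h(f'-f)=\frac{4\nu h\theta}{1-\theta^2}=\theta\,\frac{1-\delta}\delta .
\]
Hence $\beta/f=f'\alpha$ and $h(\beta/f-f\alpha)=\theta(\beta-\alpha)$. At both $f\alpha$ and $\beta/f$ the function $\tau$ equals $(f-1)^{-1}+(f'-1)^{-1}=1/\nu$, and the first claim follows by strict convexity. Comparing zeros, poles and the value $\tau(\infty)=-1$, we find
\[
1-\nu\tau=\frac{h(\lambda-f\alpha)(\beta/f-\lambda)}{(\lambda-\alpha)(\beta-\lambda)},
\qquad\text{while}\qquad
1+\tau=\frac{(\beta-\alpha)\lambda}{(\lambda-\alpha)(\beta-\lambda)} .
\]
Therefore
\[
\theta\,\frac{1+\tau}{1-\nu\tau}=\frac{(\beta/f-f\alpha)\lambda}{(\lambda-f\alpha)(\beta/f-\lambda)}
=1+\frac{f\alpha}{\lambda-f\alpha}+\frac{\lambda}{\beta/f-\lambda},
\]
and subtracting $\theta$ gives~\eqref{eq:majorant}.
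\end{proof}

\subsection{Eigenvalue localization under weaker separation}

On $\ann(f\alpha,\beta/f)$, whose radii do not depend on $\kappa$, the eigenvalues of $F$ are the zeros of a scalar series whose coefficient bounds are independent of $n$.

\begin{lemma}\label{lem:reduction}
Let $(\kappa,\nu)$ be admissible, with $\nu<\kappa$ and $\delta<\delta_0$. Then there is a holomorphic function $g$ on $\ann(f\alpha,\beta/f)$ such that $N_F=nk+N_g$ there, and
\begin{equation}\label{eq:g}
0<\gamma\le\abs{g_0}\le\gamma+2,\qquad\abs{g_{-j}}\le(f\alpha)^j,\qquad\abs{g_j}\le(f/\beta)^j\quad(j\ge1).
\end{equation}
\end{lemma}

\begin{proof}
On the annulus, $\norm{YE(\lambda)}\le\nu\tau(\abs\lambda)<1$. Thus $\det(I+tYE)$ has no zeros for $0\le t\le1$, and $\det(I+YE)$ has winding number zero. The formula for the determinant of a rank one update gives
\[
\det(I+XE)=\det(I+YE)\,s,\qquad s=1+v^TE(I+YE)^{-1}u=1+\sum_{m\ge0}v^TE(-YE)^mu .
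\]
In a subordinate norm, $\abs{v^TAu}\le\norm{uv^T}\norm A$ for every $A$. The coefficients of $s-1$ are therefore bounded in modulus by those of
\[
(\kappa-\nu)\sum_{m\ge0}\nu^m\tau^{m+1}=\frac{(\kappa-\nu)\tau}{1-\nu\tau}.
\]
Let $c=\theta h/(\kappa-\nu)$ and $g=cs$. Lemma~\ref{lem:majorant} yields the bounds on $g_{\pm j}$, together with $\abs{g_0-c}\le1-\theta$. Since $c-(1-\theta)=\gamma$, the proof is complete.
\end{proof}

\begin{proposition}\label{prop:criterion}
Let $(\kappa,\nu)$ be admissible, with $\nu<\kappa$ and $\delta<(1+2\nu)^{-2}$. Let $L>0$ be such that $x=f/L$ and $y=fL\delta$ are less than $1$.
\begin{enumerate}
\item If, for some integer $d\ge1$,
\begin{equation}\label{eq:crit}
(1-x)^{-d}+\Bigl(\frac y{1-y}\Bigr)^d<1+\gamma,
\end{equation}
then $L$ is a localization factor.
\item If $3x^2(1-x)^{-3}+3y^2(1-y)^{-3}<\gamma$, then $\Lambda_{nk-1}\le L\alpha$ and $\Lambda_{nk+2}\ge\beta/L$.
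\end{enumerate}
\end{proposition}

\begin{proof}
Both hypotheses force $\gamma>0$, so Lemma~\ref{lem:reduction} applies. For $r=L\alpha$ we have $\abs{g_{-j}}r^{-j}\le x^j$ and $\abs{g_j}r^j\le y^j$, and for $r=\beta/L$ the roles of $x$ and $y$ are exchanged. In the first case, \eqref{eq:w1} and Theorem~\ref{thm:window} with the window $[0,d-1]$ give $N_F(L\alpha)\ge nk$, while the window $[1-d,0]$ gives $N_F(\beta/L)\le nk$. In the second case, \eqref{eq:w2} and the window $[-1,1]$ give $\abs{N_F(r)-nk}\le1$ at both radii.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $F(\lambda)=\sum_{i\in\Z}B_i\lambda^i$ be a regular $n\times n$ Laurent series. Let $k$ be a vertex of its Newton polygon with adjacent tropical roots $0<\alpha<\beta<\infty$, let $\delta=\alpha/\beta$, and let $B_k$ be nonsingular with admissible pair $(\kappa,\nu)$.
\begin{enumerate}
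\item If $p\ge2$ is an integer and
\begin{equation}\label{eq:hyp}
\delta^{p-1}(1+p\kappa)^p(4+4\nu)^{p-2}\le1,
\end{equation}
then $\Lambda_{nk}\le(1+p\kappa)\alpha$ and $\Lambda_{nk+1}\ge\beta/(1+p\kappa)$.
\item Let $L=4\sqrt{(1+\kappa)(1+\nu)}$. If $\delta\le L^{-2}$, then $\Lambda_{nk-1}\le L\alpha$ and $\Lambda_{nk+2}\ge\beta/L$. In particular, $\ann(L\alpha,\beta/L)$ contains at most two eigenvalues.
\item If $\delta<\delta_0(\kappa,\nu)$, then $\abs{N_F(\sqrt{\alpha\beta})-nk}$ is bounded by a constant that depends only on $\kappa$, $\nu$ and $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) \emph{The case $p=2$.} This is the Rouch\'e argument of~\cite{nnr,nst}, in homotopy form. At the radii $(1+2\kappa)\alpha$ and $\beta/(1+2\kappa)$, each of the two fractions in $\tau$ is at most $1/(2\kappa)$, so $\norm{XE}\le1$. Hence $\det(I+tXE)$ has no zeros and has winding number zero on these two circles for $0\le t<1$. Let $\Gamma_r\subset\ann(\alpha,\beta)$ contain no eigenvalue. Using monotonicity in the radius and letting $t\to1$, we obtain $N_F(r)\ge nk$ if $r>(1+2\kappa)\alpha$, and $N_F(r)\le nk$ if $r<\beta/(1+2\kappa)$. This proves the claim.

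\emph{The case $p\ge3$.} The conclusion weakens as $p$ grows, so by induction we may assume that~\eqref{eq:hyp} fails for $p-1$. Put
\[
d=p-1,\qquad L=1+p\kappa,\qquad z=\frac hL,\qquad\xi=4hL\delta,\qquad q=\frac{1+d\kappa}L .
\]
Since $\kappa\ge1$, we have $q^d\le(p/(p+1))^{p-1}\le9/16$. Condition~\eqref{eq:hyp} for $p$ and its failure for $p-1$ read
\[
\xi^d\le4z<\xi^{d-1}q^d .
\]
Therefore $\xi<9/16$ and $4z<(9/16)^d$. As $d\ge2$, this gives
\[
z<0.08,\qquad dz<0.16,\qquad pz<0.24 .
\]
The last inequality implies $\nu<\kappa$. Also $4h^2\delta=\xi z<9z/16<1$, so that $\delta<(1+2\nu)^{-2}$. By~\eqref{eq:easy},
\[
\theta\ge\sqrt{1-9z/16}\ge\eu^{-0.3z},\qquad f/h\le\eu^{0.15z}\le1+0.16z<1.013 .
\]

We now check~\eqref{eq:crit}. First, $x=f/L\le z(1+0.16z)<0.082$, whence
\[
-\log(1-x)\le x+\frac{x^2}{2(1-x)}\le z+z^2,\qquad(1-x)^{-d}\le\eu^{(d+0.16)z}.
\]
Second, $y=(f/h)\xi/4<0.254\,\xi<0.143$, whence $y/(1-y)<0.3\,\xi$ and
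\[
\Bigl(\frac y{1-y}\Bigr)^d<0.09\,\xi^d\le0.36z .
\]
Third, $\nu\ge1$ gives $p(\kappa-\nu)=L-1-p\nu\le L-ph/2$, so that
\[
1+\gamma=\theta\Bigl(1+\frac h{\kappa-\nu}\Bigr)\ge\theta\,\frac{1+pz/2}{1-pz/2}\ge\theta\eu^{pz}\ge\eu^{(d+0.7)z}\ge\eu^{(d+0.16)z}+0.54z .
\]
Thus~\eqref{eq:crit} holds, and Proposition~\ref{prop:criterion} applies.

(2) Let $\epsilon=h/(1+\kappa)$, so that $h/L=\sqrt\epsilon/4$. If $\epsilon\ge1/4$, then $L>1+2\kappa$ and the claim follows from the case $p=2$. Otherwise $\nu<\kappa$ and $4h^2\delta\le\epsilon/4$. By~\eqref{eq:easy}, $\theta\ge1-\epsilon/7$ and $f<1.02h$. Hence
\[
\gamma=\frac\theta{1-\epsilon}-1\ge\frac{6\epsilon}7,\qquad y\le x<0.255\sqrt\epsilon<0.13 .
\]
The left-hand side in Proposition~\ref{prop:criterion}(2) is at most $6\cdot0.255^2\epsilon/0.87^3<0.6\,\epsilon<\gamma$, as required.

(3) If $\nu=\kappa$, then $\delta<(1+2\kappa)^{-2}$, and item (1) gives $N_F(\sqrt{\alpha\beta})=nk$. Otherwise rescale so that $\alpha\beta=1$. By Montel's theorem, the functions satisfying~\eqref{eq:g} form a compact family under locally uniform convergence. This family depends only on $\kappa,\nu,\delta$ and does not contain the zero function. Given a member $g$, choose $r_1<1<r_2$ such that $g$ has no zeros on $\Gamma_{r_1}$ and $\Gamma_{r_2}$. Every member $\tilde g$ close to $g$ satisfies $N_g(r_1)\le N_{\tilde g}(1)\le N_g(r_2)$. Hence $N_g(1)$ is locally bounded on the family, and so it is bounded. Lemma~\ref{lem:reduction} concludes the proof.
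\end{proof}

\begin{corollary}\label{cor:two}
Suppose that~\eqref{eq:hyp} holds at two vertices $k<k'$, and mark the data at $k'$ with primes. Then the closed annulus
\[
\beta/(1+p\kappa)\le\abs\lambda\le(1+p'\kappa')\alpha'
\]
contains the $n(k'-k)$ eigenvalues numbered $nk+1,\dots,nk'$.
\end{corollary}

\begin{proof}
Condition~\eqref{eq:hyp} implies $\delta(1+p\kappa)<1$, and likewise at $k'$. The annulus is thus contained in $\ann(\alpha,\beta')\subseteq\ann(R_1,R_2)$. By Theorem~\ref{thm:main}(1), the numbers $\Lambda_{nk+1},\dots,\Lambda_{nk'}$ lie between its radii.
\end{proof}

\begin{remark}
If $F$ has finitely many negative powers, then $\norm{E(\lambda)}<\tau(\abs\lambda)$, and the proof for $p=2$ gives strict inequalities. With $\nu=\kappa=\norm{B_k}\norm{B_k^{-1}}$ we then recover both parts of~\cite[Theorem~3.11]{nnr}.

When $\delta>(1+2\kappa)^{-2}$, the two bounds of Theorem~\ref{thm:main}(1) no longer enclose an annulus free of eigenvalues, and this is unavoidable. Indeed, in that range $\kappa\tau(r)>1$ for every $r\in(\alpha,\beta)$. In the spectral norm, the series
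\[
\diag\Bigl(\frac{1-\tau(\lambda)/\tau(r)}{\kappa},\ \frac1\nu\Bigr)\oplus W(\lambda),\qquad
W(\lambda)=\begin{pmatrix}1&\alpha/\lambda+\lambda/\beta\\0&1\end{pmatrix},
\]
then has the data $\alpha,\beta,\kappa,\nu$ at $k=0$, and $r$ is one of its eigenvalues. So these data do not guarantee a single circle in $\ann(\alpha,\beta)$ on which Rouch\'e's theorem applies.
\end{remark}

\subsection{Sharpness of the separation conditions}

In this subsection the norm is the spectral norm and $\kappa,\nu$ are given by~\eqref{eq:spectral}. We put $M=(1+\kappa)/(1+\nu)$, so that $\kappa/(2\nu)\le M\le\kappa/\nu$. The counterexamples are built as series, and the first lemma turns them into matrix polynomials.

\begin{lemma}\label{lem:pad}
Let $0<\alpha<\beta$ and let $G=\sum_jG_j\lambda^j$ have size at least $2$. Suppose that $G_0$ is diagonal, with one entry $1/\kappa$ and all the others $1/\nu$, and that $\norm{G_{-j}}\le\alpha^j$ and $\norm{G_j}\le\beta^{-j}$ for $j\ge1$. Let $\Gamma_r$ lie in the annulus of convergence and contain no eigenvalue of $G$. Then there is a regular matrix polynomial $F$ with the data $\alpha,\beta,\kappa,\nu$ at a vertex $k$, with no eigenvalue on $\Gamma_r$, and with $N_F(r)=nk+N_G(r)$.
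\end{lemma}

\begin{proof}
Let $G^{(k)}$ be the truncation of $G$ to $\abs j\le k$. For large $k$, its determinant has no zero on $\Gamma_r$ and has winding number $N_G(r)$. Take $F=\lambda^k(G^{(k)}\oplus W)$. The block $W$ has determinant $1$, and it ensures that $\norm{B_k}=1$, $\norm{B_{k-1}}=\alpha$ and $\norm{B_{k+1}}=1/\beta$.
\end{proof}

We use the strict bounded real lemma in discrete time~\cite[Chapter~21]{zdg}, in the following form. A scalar rational function $S$ with $\abs S<1$ on the closed unit disk has a minimal realization
\begin{equation}\label{eq:brl}
S(w)=z_0+w\,v^T(I-wT)^{-1}u,\qquad Z=\begin{pmatrix}z_0&v^T\\u&T\end{pmatrix},\qquad\norm Z<1 .
\end{equation}
By minimality, $\det(I-wT)$ is the denominator of $S$ in lowest terms.

\begin{lemma}\label{lem:realize}
Let $0<\delta<r\le1$ and $\mu=\kappa^2\delta/M$. Let $H$ be a rational function without poles in the closed unit disk, such that
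\[
H(0)=\mu,\qquad H'(0)=1,\qquad\abs{H(w)-\mu-w}<M\quad\text{for }\abs w=1 .
\]
If $H$ has no zero in $\abs w\le hr$, then some regular matrix polynomial with the data $\alpha=\delta$, $\beta=1$, $\kappa$, $\nu$ at a vertex $k$ satisfies $\Lambda_{nk}>r$.
\end{lemma}

\begin{proof}
By the maximum principle, $S(w)=(\mu+w-H(w))/(Mw^2)$ has modulus less than $1$ on the closed unit disk. Take $Z$ as in~\eqref{eq:brl}, adding a zero row and column if its size is $1$. With $\delta'=\kappa\delta/(1+\kappa)$, define
\[
\Delta(\lambda)=\diag\Bigl(\frac{1+\kappa}\kappa\cdot\frac\lambda{\lambda-\delta'},\ \frac h\nu,\dots,\frac h\nu\Bigr),\qquad
G(\lambda)=\Delta(\lambda)-(I-\lambda Z)^{-1}.
\]
This function is holomorphic on a neighbourhood of $\delta\le\abs\lambda\le1$. Its coefficients satisfy $G_0=\diag(1/\kappa,1/\nu,\dots,1/\nu)$, as well as $G_j=-Z^j$ and $\norm{G_{-j}}\le\delta^j$ for $j\ge1$. Setting $w=h\lambda$, we have
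\[
h\,\Delta^{-1}G\,(I-\lambda Z)=h(I-\Delta^{-1})-wZ=
\begin{pmatrix}\dfrac{\mu+w}{Mw}-wz_0&-wv^T\\[2mm]-wu&I-wT\end{pmatrix}.
\]
By the Schur complement formula, the determinant of the right-hand side is $\det(I-wT)H(w)/(Mw)$. The numerator is a polynomial with the same zeros as $H$, so this determinant has no zero on $\abs\lambda=r$ and has winding number $-1$ there. Both $\det\Delta$ and $\det(I-\lambda Z)$ are nonzero on $\Gamma_r$ with winding number zero. Thus $N_G(r)=-1$, and Lemma~\ref{lem:pad} gives the claim.
\end{proof}

The functions $H$ used below are modelled on the extremal functions of two classical inequalities. A polynomial $H$ of degree $p$ has a zero of modulus at most $p\abs{H(0)/H'(0)}$. A zero-free function bounded by $M$ on the unit disk satisfies $\abs{H'(0)}\le2\abs{H(0)}\log(M/\abs{H(0)})$.

\begin{theorem}\label{thm:sharp}
Consider the setting of Theorem~\ref{thm:main} in the spectral norm, with $\kappa,\nu$ as in~\eqref{eq:spectral}. By an example we mean a regular matrix polynomial, of some size and degree, with the prescribed $\kappa,\nu,\delta$ at a vertex $k$.
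\begin{enumerate}
\item Fix an integer $p\ge3$ and $c>0$, let $\kappa/\nu$ be large enough in terms of $p$ and $c$, and put $\Theta_p=\delta^{p-1}(1+p\kappa)^p(1+\nu)^{p-2}$. If $\Theta_p\le c<1$, then $1+p\kappa$ is a localization factor. If $\Theta_p=c>1$, there is an example with $\Lambda_{nk}>(1+p\kappa)\alpha$.
\item Fix $c>0$, let $\kappa/\nu$ be large enough in terms of $c$, and put $\Theta=\delta\kappa(1+\nu)\log(\kappa/\nu)$. If $\Theta\le c<1/2$, then $c^{-1}\kappa\log(\kappa/\nu)$ is a localization factor, and in particular $\Lambda_{nk}\le\beta/(1+\nu)$. If $\Theta=c>1/2$, there is an example with $\Lambda_{nk}>\beta$.
\item Let $1\le\nu\le\kappa$ be arbitrary and $\delta_0(\kappa,\nu)<\delta<1$. For every integer $l\ne0$ there is an example with $N_F(\sqrt{\alpha\beta})=nk+l$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the positive parts of (1) and (2) we may assume $\Theta_p=c$ and $\Theta=c$, respectively. Indeed, only~\eqref{eq:coef} is used, so we may decrease $\beta$ when bounding $\Lambda_{nk}$ and increase $\alpha$ when bounding $\Lambda_{nk+1}$. Asymptotic notation refers to $M\to\infty$ and is uniform in $\nu$. Note that $\kappa\ge M$ and $1+\gamma=\theta/(1-1/M)$. By~\eqref{eq:easy},
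\begin{equation}\label{eq:asym}
h^2\delta=o(1/M)\quad\Longrightarrow\quad f\sim h,\quad\gamma\sim1/M .
\end{equation}

(1) Let $d=p-1$, $L=1+p\kappa$ and $\rho=hL\delta$. Then $h/L\sim1/(pM)$ and $\rho^d=ch/L\sim c/(pM)$. In particular $h^2\delta=\rho h/L=o(1/M)$. In~\eqref{eq:crit} we have $x\sim1/(pM)$ and $y\sim\rho$, so the left-hand side is $1+(d+c+o(1))/(pM)$. If $c<1$, this is eventually less than $1+\gamma$.

Now let $c>1$. We have $\rho/\mu=L(1+\kappa)/\kappa^2=p+O(1/\kappa)$. Put $\rho'=\rho(1+1/\kappa)$, $\eta=1/\mu-p/\rho'$ and
\[
H(w)=\mu\,(1+w/\rho')^p(1+\eta w).
\]
Then $H(0)=\mu$ and $H'(0)=1$. Since $\mu$ has order $M^{-1/d}$ and $d\ge2$, we have $\eta=O(1/(\kappa\mu))=o(1)$. Thus $H$ has no zero in $\abs w\le\rho$, and on the unit circle $\abs H\sim\mu\rho^{-p}\sim M/c$. Lemma~\ref{lem:realize} applies with $r=L\delta$.

(2) Here $h^2\delta\sim c/(M\log M)$, so~\eqref{eq:asym} holds. Let $c<1/2$. Since $(1-\rho^2)/(\rho^2\log(1/\rho))\to2$ as $\rho\to1$, we can fix $\rho\in(0,1)$ and $\epsilon>0$ such that
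\[
c':=c\,(1+\epsilon)\,\frac{1-\rho^2}{\rho^2\log(1/\rho)}<1 .
\]
Take $g$ from Lemma~\ref{lem:reduction}, and set
\[
r=\frac{\rho^2\beta}f,\qquad x=\frac{f\alpha}r\sim\frac c{\rho^2M\log M},\qquad d=\Bigl\lceil\frac{(1+\epsilon)\log M}{\log(1/\rho)}\Bigr\rceil .
\]
By~\eqref{eq:g}, $g=O(1)$ on $\Gamma_{r/\rho}$. If $N_g(r)$ were negative, Lemma~\ref{lem:blaschke} would give
\[
\gamma\le(1+o(1))\,d(1-\rho^2)x+O(M^{-1-\epsilon})=\frac{c'+o(1)}M ,
\]
which is false for large $M$. Hence $\Lambda_{nk}\le r<\beta/h=c^{-1}\kappa\log(\kappa/\nu)\,\alpha$. The function $g(\alpha\beta/\lambda)$ also satisfies~\eqref{eq:g}, and the same argument applied to it gives $\Lambda_{nk+1}\ge\alpha\beta/r>h\alpha$.

Now let $c>1/2$, and fix $\rho<1$ with $2\rho c>1$. On the closed unit disk, the real part of $2\rho w/(1+\rho w)$ is less than $1$. We can therefore fix a Taylor polynomial $Q$ of $\exp(-2\rho w/(1+\rho w))$ with $Q(0)=1$, $Q'(0)=-2\rho$ and $\abs Q>1/\eu$ on that disk. Let $m=\lfloor\log M\rfloor$ and $\eta=1/(2\rho m\mu)$. Since $\mu\sim c/\log M$, eventually $\eta<1$. The function $H(w)=\mu\,Q(\eta w)^{-m}$ has no zeros, satisfies $H(0)=\mu$ and $H'(0)=1$, and is bounded by $\mu M=o(M)$ on the closed unit disk. Lemma~\ref{lem:realize} applies with $r=1$.

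(3) Choose $q>0$ with $\delta_0<q^2\le\delta$ and $q\ne(1+2\nu)^{-1}$. In this item, $\tau$, $\theta$ and $\gamma$ refer to the tropical roots $q$ and $1/q$. On $\ell^2(\Z)$, let $\Sigma$ be the diagonal operator with $\Sigma_{00}=1/\kappa$ and $\Sigma_{ii}=1/\nu$ for $i\ne0$. Let $K$ have zero diagonal and entries $K_{ij}=q^{\abs{i-j}}$ for $i\ne j$. This is the convolution operator whose symbol is $\tau$ on $\Gamma_1$.

We claim that $\Sigma-K$ is not positive semidefinite. If $q>(1+2\nu)^{-1}$, the spectrum of $K$ contains $\tau(1)=2q/(1-q)>1/\nu=\norm\Sigma$, and the claim follows. Otherwise $\delta_0<(1+2\nu)^{-2}$, so $\nu<\kappa$, and $\gamma<0$. Let $y\in\ell^2(\Z)$ be the sequence of coefficients of $1/(1-\nu\tau)$ on $\Gamma_1$. Then $(I-\nu K)y=e_0$, and $y_0=1+\nu(1-\theta)/(h\theta)$ by Lemma~\ref{lem:majorant}. Consequently
\[
y^T(\Sigma-K)y=\frac{y_0}\nu-\Bigl(\frac1\nu-\frac1\kappa\Bigr)y_0^2=\frac{(\kappa-\nu)\,y_0}{\kappa h\theta}\,\gamma<0,
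\]
which proves the claim.

It follows that, for some $m\ge1$, the finite section $\Sigma_m-K_m$ with indices $\abs i\le m$ has a negative eigenvalue. Hence $A=\Sigma_m-tK_m$ is singular and positive semidefinite for some $t\in(0,1)$. Its off-diagonal entries are negative, so its kernel is one-dimensional by the Perron--Frobenius theorem. Let $D(\lambda)=\diag(\lambda^{-m},\dots,\lambda^m)$ and
\[
G(\lambda)=D(\lambda)AD(\lambda)^{-1}+\epsilon\lambda^lI .
\]
Then $G_0=\Sigma_m$. For $j\ne0$, the coefficient of $\lambda^j$ in the first term has norm at most $tq^{\abs j}$, so $\norm{G_j}\le q^{\abs j}$ if $\epsilon>0$ is small. Moreover $\det G=\epsilon\lambda^l\prod_i(a_i+\epsilon\lambda^l)$, where the $a_i$ are the positive eigenvalues of $A$. For small $\epsilon$, this has no zero on $\Gamma_1$ and has winding number $l$. We conclude by Lemma~\ref{lem:pad} with $\alpha=1/\beta=\sqrt\delta$ and $r=1$.
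\end{proof}

\section{Applications}\label{sec:applications}

Compared with~\eqref{eq:old}, Theorem~\ref{thm:main} needs only one more singular value of $B_k$. The following examples use the spectral norm, and the numbers in them are rounded values of the formulas above.

\begin{example}
Let $\kappa=10^8$ and $\nu=4$. The table shows the approximate largest value of $\delta$ allowed by each statement.
\begin{center}
\begin{tabular}{llc}
\hline
Statement & Conclusion & Largest $\delta$\\
\hline
\cite[Theorem~3.11]{nnr} & factor $1+2\kappa$ & $2.5\cdot10^{-17}$\\
Theorem~\ref{thm:main}(1), $p=3$ & factor $1+3\kappa$ & $4.3\cdot10^{-14}$\\
Theorem~\ref{thm:main}(1), $p=4$ & factor $1+4\kappa$ & $4.6\cdot10^{-13}$\\
Theorem~\ref{thm:main}(1), $p=9$ & factor $1+9\kappa$ & $6.1\cdot10^{-12}$\\
Theorem~\ref{thm:main}(2) & one exception on each side & $1.2\cdot10^{-10}$\\
Theorem~\ref{thm:main}(3) & bounded error in the count & $1.2\cdot10^{-9}$\\
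\hline
\end{tabular}
\end{center}
Enlarging the localization factor by one half weakens the hypothesis by more than three orders of magnitude.
\end{example}

\begin{example}
Let $n\ge2$, let $U,V$ be unitary, let $u$ be a unit vector, and put $B=I-(1-10^{-6})uu^*$ and $\omega=2\cdot10^5$. The quadratic
\[
P(\lambda)=U\lambda^2+\omega B\lambda+V
\]
has $\alpha=1/\omega$, $\beta=\omega$, $\delta=2.5\cdot10^{-11}$, $\kappa=10^6$ and $\nu=1$ at $k=1$. The hypothesis of~\eqref{eq:old} fails by a factor of about $100$. The sharper test of~\cite{bns,me} at $k=1$ fails too, because for every $r>0$
\[
\norm{(\omega B)^{-1}U}\,r+\norm{(\omega B)^{-1}V}/r=5(r+1/r)>1 .
\]
On the other hand, the left-hand side of~\eqref{eq:hyp} is about $0.135$ for $p=3$, and Theorem~\ref{thm:main}(2) applies with $L\approx5657$. For every $n$, $U$ and $V$ we obtain
\[
\Lambda_{n-1}<0.03,\qquad\Lambda_n<15.1,\qquad\Lambda_{n+1}>0.066,\qquad\Lambda_{n+2}>35 .
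\]
The function $B+(\eu^{\lambda/\omega}-1)U+(\eu^{1/(\omega\lambda)}-1)V$ has an essential singularity at the origin and has the same data at $k=0$. It therefore has at most two eigenvalues in $\ann(0.03,35)$. A bound of this kind tells a contour integral solver in advance how many eigenvalues it may have to extract.
\end{example}

\section{Conclusion}

The localization theorem of~\cite{nnr,nst} is the first member of a family indexed by an integer $p\ge2$. When the smallest singular value of the vertex coefficient is well separated from the others, the later members require much less separation between the tropical roots, and they apply even when no term dominates the series. In the spectral norm, and for unrestricted size and degree, we determined their thresholds asymptotically as $\kappa/\nu\to\infty$, and we found the exact threshold $\delta_0(\kappa,\nu)$ for a bounded error in the eigenvalue count.

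We have not determined the exact threshold for a given $p\ge3$ at finite $\kappa/\nu$. Our extremal examples may also be large, so better conditions may hold when $n$ is small and fixed.

\end{document}
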